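\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{property}{Property}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{A Short Lyapunov Proof of Event-Triggered Resilient Consensus for Euler-Lagrange Systems on Robust Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Fu, Wen, Zhao, Zheng, and Li on networked Euler-Lagrange systems is given a short, self-contained proof. The theorem states that their event-triggered algorithm achieves consensus of the normal agents, with bounded states and without Zeno behavior, on a $(2f+1)$-robust digraph under $f$-local Byzantine attacks. The difficulty is that the spread of the normal observer variables need not decrease at any given instant. We replace the spread by the largest difference between the averages of two groups of agents, weighted slightly in favor of larger groups. One application of graph robustness shows that this function decays exponentially up to the triggering error. No switching Laplacian, induction over time windows, or limit set is needed. The proof uses the standard Euler-Lagrange properties with continuous model data, and allows arbitrary measurable Byzantine signals. It also gives a minimum triggering interval independent of these signals, and removes the original condition coupling the control gains.
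\end{abstract}

\section{Introduction}

Agreement among agents that exchange only local information is a basic task in multi-agent systems (MASs). It becomes harder when some agents are Byzantine, that is, free to send arbitrary and mutually inconsistent data. The classical defense is to discard extreme values before averaging \cite{dolev}, and graph robustness describes networks on which such local rules succeed \cite{leblanc13}.

Fu \emph{et al.} \cite{fu} applied this defense to networked Euler-Lagrange (EL) systems with event-triggered (ET) communication. Each agent runs an observer driven by a trimmed midpoint of its neighbors' data, and tracks the observer with an adaptive controller. Their proof rests on five lemmas. It rewrites the observers as a switching linear system, finds a spanning tree at every instant, and passes to the Jordan form of the time-varying Laplacian.

Other techniques have been developed for related problems. The closest is the shrinking-set argument, given in discrete time in \cite{leblanc13} and in continuous time in \cite{leblancCT}. It follows the agents near the maximum and near the minimum through successive time windows, with a new threshold for each window, until one of the two groups is empty. Resilient synchronization of linear systems and discrete-time ET consensus are treated in \cite{leblanc18} and \cite{wang}, respectively. In \cite{angeli}, limit sets of a differential inclusion are used against adversaries that send the same value to all neighbors. That argument gives no rate, whereas a rate is what yields a uniform minimum triggering interval here. Quantitative results for switching linear consensus \cite{moreau,shi} require a linear representation of the trimming rule, and themselves rest on estimates over time windows. Finally, \cite{usevitch} allows measurable adversarial signals and obtains an instantaneous decrease of the spread, but for a different, sign-based controller.

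These observations suggest looking for a function that decreases at once under the algorithm of \cite{fu}, up to the triggering error. Piecewise linear Lyapunov functions are classical, and converse theorems provide them for linear differential inclusions already known to be asymptotically stable \cite{molchanov}. To prove stability, one needs an explicit function whose decrease is easy to check.

This paper makes three contributions. First, we give such a function, \eqref{eq_V}, for $(2f+1)$-robust digraphs under $f$-local attacks. Its decrease follows by comparing a maximizing pair of groups with the same pair enlarged by one agent. To our knowledge this function is new. The idea of measuring progress by the total size of two extreme groups comes from \cite{leblanc13,leblancCT}. Second, we deduce the whole of \cite[Theorem~3.1]{fu} from the resulting scalar inequality, without using any lemma of \cite{fu} or any consensus theorem. Third, we show that the gain condition $k_i\mu_2>\frac12$ of that theorem can be dropped. The remaining ingredients are standard: the tracking argument is that of Slotine and Li \cite{slotine}, and Zeno behavior is excluded by comparing the speed of a state with its threshold, as in \cite{seyboth}.

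\emph{Notations}: We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $|A|$ for the size of a set $A$. For a real vector $x$, its extreme entries are $x_{\max}$ and $x_{\min}$, its spread is $D(x)=x_{\max}-x_{\min}$, and its average over a nonempty index set $A$ is $x_A=|A|^{-1}\sum_{i\in A}x_i$. Solutions of differential equations are locally absolutely continuous and satisfy the equations almost everywhere (a.e.).

\section{Preliminaries and Problem Statement}\label{sec_pre}

\subsection{Graph Theory}

The agents form the vertex set $\V=\{1,\dots,N\}$, $N\ge2$, of a digraph $\G$. Agent $i$ receives data from its in-neighbors $\N_i\subseteq\V\setminus\{i\}$.

\begin{definition}[\textbf{Reachability and robustness} \cite{leblanc13}]
A set $A\subseteq\V$ is $r$-reachable if $|\N_i\setminus A|\ge r$ for some $i\in A$. The digraph is $r$-robust if every two disjoint nonempty subsets of $\V$ include an $r$-reachable one.
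\end{definition}

\subsection{Euler-Lagrange Systems}

Agent $i$ has position $q_i\in\R^n$, input $\tau_i\in\R^n$, and dynamics
\begin{equation}\label{eq_EL}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i,
\end{equation}
with the following properties, as in \cite{fu}.

\begin{property}\label{p1}
$M_i(q_i)$ is symmetric and positive definite.
\end{property}

\begin{property}\label{p2}
$y^T(\dot M_i-2C_i)y=0$ for all $y\in\R^n$.
\end{property}

\begin{property}\label{p3}
There are a known regressor $\Omega_i$ and an unknown constant vector $\varphi_i$ such that, for all $w,y\in\R^n$,
\[
M_i(q_i)w+C_i(q_i,\dot q_i)y+g_i(q_i)=\Omega_i(q_i,\dot q_i,w,y)\varphi_i.
\]
\end{property}

We also use the usual regularity of an EL model, which \cite{fu} leaves implicit: $M_i$ is continuously differentiable, and $C_i$, $g_i$, $\Omega_i$ are continuous.

\subsection{Attack Model}

The agents are divided into a Byzantine set $\F$ and a nonempty normal set $\mH=\V\setminus\F$.

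\begin{definition}[\textbf{$f$-local attack}]
For an integer $f\ge0$, the attack is $f$-local if $|\N_i\cap\F|\le f$ for all $i\in\mH$.
\end{definition}

A normal agent stores one vector for each in-neighbor. The vector stored for a Byzantine in-neighbor may be any measurable function of time. It may be unbounded or discontinuous, and may differ between receivers. A severed link is the case in which this function stays constant. Our estimates hold for every choice of these functions, so they cover omniscient and colluding attackers.

\subsection{Problem Formulation}

\begin{problem}\label{prob}
Ensure, for all $i,j\in\mH$, that $q_i$ and $\dot q_i$ are bounded, that
\begin{equation}\label{eq_goal}
q_i(t)-q_j(t)\to0,\qquad \dot q_i(t)-\dot q_j(t)\to0
\end{equation}
as $t\to\infty$, and that agent $i$ triggers only finitely often in each bounded time interval (no Zeno behavior).
\end{problem}

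\section{Main Results}

We recall the algorithm of \cite{fu}, state three lemmas about its observers, and then prove the theorem. Throughout this section, $\G$ is $(2f+1)$-robust, the attack is $f$-local, and each normal agent receives a value from every in-neighbor at the initial time $t_0$.

\subsection{The Resilient Consensus Algorithm}

Let $S\in\R^{n\times n}$ be semisimple with all eigenvalues on the imaginary axis, so that $\gamma=\sup_{t\in\R}\|e^{St}\|$ is finite. The gains satisfy
\begin{equation}\label{eq_gains}
\mu_1,\ \mu_2,\ k_i,\ F_i,\ \alpha_1,\ \alpha_2>0,\qquad \alpha_3>1.
\end{equation}
Normal agent $i$ has an observer state $\eta_i\in\R^n$, an auxiliary variable $\W_i=e^{-St}\eta_i$, and triggering instants $t_0=t_0^i<t_1^i<\cdots$. On $[t_k^i,t_{k+1}^i)$, put $\hat\W_i=\W_i(t_k^i)$ and $\hat\eta_i=e^{St}\hat\W_i$. The out-neighbors of agent $i$ store $\hat\W_i$.

From its stored vectors, agent $i$ computes $\bar\W_i$ by the auxiliary-variable-based resilient decision (AVBRD) rule in Algorithm~\ref{alg1}. Its observer and triggering rule are
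\begin{align}
\dot\eta_i&=S\eta_i+\mu_1e^{St}(\bar\W_i-\hat\W_i),\label{eq_obs}\\
t_{k+1}^i&=\inf\{t>t_k^i:\|\hat\eta_i(t)-\eta_i(t)\|\ge\sigma(t)\},\label{eq_ET}
\end{align}
where $\sigma(t)=\alpha_1(t-t_0+\alpha_2)^{-\alpha_3}$. Its control law is
\begin{equation}\label{eq_ctrl}
\begin{aligned}
v_i&=S\eta_i-\mu_2(q_i-\eta_i), & s_i&=\dot q_i-v_i,\\
\tau_i&=-k_is_i+\Omega_i\hat\varphi_i, & \dot{\hat\varphi}_i&=-F_i\Omega_i^Ts_i.
\end{aligned}
\end{equation}
Here $\Omega_i=\Omega_i(q_i,\dot q_i,\dot v_i,v_i)$. (The last two arguments are printed in the opposite order in \cite{fu}, but the Lyapunov computation there uses this order.) Algorithm~\ref{alg2} collects the steps.

\begin{algorithm}[!t]
\caption{AVBRD Rule of \cite{fu} at Normal Agent $i$}\label{alg1}
\begin{algorithmic}[1]
\STATE For each coordinate $l$, list the $l$-th entries of the $|\N_i|$ stored vectors.
\STATE Let $a_i^l$ be the $(f+1)$-th smallest entry and $b_i^l$ the $(f+1)$-th largest.
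\STATE Set $\bar\W_i^l=(a_i^l+b_i^l)/2$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!t]
\caption{Consensus Algorithm of \cite{fu} at Normal Agent $i$}\label{alg2}
\begin{algorithmic}[1]
\STATE Accept a message $(\eta,t')$ unless no time has elapsed since its sender's previous message, and store $e^{-St'}\eta$.
\STATE Recompute $\bar\W_i$ whenever the storage changes.
\STATE Run \eqref{eq_obs} and \eqref{eq_ctrl}.
\STATE At each instant $t_k^i$, send $(\eta_i(t_k^i),t_k^i)$ to all out-neighbors.
\end{algorithmic}
\end{algorithm}

Let us check that the observers are well defined. If $f\ge1$, the set $\V\setminus\{i\}$ is not $(2f+1)$-reachable, so $\{i\}$ is, and $|\N_i|\ge2f+1$. For $f=0$ this bound fails only if $\N_i=\emptyset$. Such an agent has no coupling term, that is, $\bar\W_i=\hat\W_i$. For every other normal agent,
\begin{equation}\label{eq_safe}
\min_{j\in\mH}\hat\W_j^l\le a_i^l\le b_i^l\le\max_{j\in\mH}\hat\W_j^l,
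\end{equation}
because any $f+1$ stored entries include a normal one. By \eqref{eq_obs} and \eqref{eq_ET},
\begin{equation}\label{eq_W}
\dot\W_i=\mu_1(\bar\W_i-\hat\W_i),\qquad \|\hat\W_i-\W_i\|\le\gamma\sigma.
\end{equation}
Between triggering instants of the normal agents, $\bar\W_i-\hat\W_i$ is a bounded measurable function of time by \eqref{eq_safe}, so $\W_i$ is obtained by integration. The error in \eqref{eq_ET} restarts from zero, so $t_{k+1}^i>t_k^i$ and every normal message is accepted. The observers therefore exist on $[t_0,T)$, where $T$ is the first accumulation point of the normal triggering instants, or $T=\infty$ if there is none.

Now fix a coordinate $l$. For $i\in\mH$, put
\[
x_i=\W_i^l,\qquad z_i=x_i+\bar\W_i^l-\hat\W_i^l,\qquad \delta=2\gamma\sigma,
\]
so that
\begin{equation}\label{eq_x}
\dot x=\mu_1(z-x).
\end{equation}
Our Lyapunov function is
\begin{equation}\label{eq_V}
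V(x)=\max_{A,B}\frac{x_A-x_B}{1-\theta_{|A|+|B|}},\qquad \theta_p=3^{\,p-3N},
\end{equation}
where $A$ and $B$ range over all nonempty subsets of $\mH$, disjoint or not. For $p\le2N$ we have $0<\theta_p\le3^{-N}<1/N\le1/2$. Taking singletons in \eqref{eq_V} gives
\begin{equation}\label{eq_DV}
0\le D(x)\le(1-\theta_2)V(x).
\end{equation}

\begin{remark}
The weights in \eqref{eq_V} reward large groups. An agent is left out of a maximizing upper group only if it lies well below the maximum, and likewise for the lower group. Robustness forces a member of one group to move toward an agent left out of that group. The resulting pull makes $V$ decrease.
\end{remark}

The following lemmas hold under the standing assumptions of this section and are proved in the Appendix.

\begin{lemma}\label{lm_rule}
At every $t\in[t_0,T)$,
\begin{equation}\label{eq_all}
x_{\min}-\delta\le z_i\le x_{\max}+\delta\qquad\text{for all } i\in\mH.
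\end{equation}
If $A\subseteq\mH$ is $(2f+1)$-reachable, there are also $i\in A$ and $j,j'\in\mH\setminus A$ with
\begin{equation}\label{eq_one}
\frac{x_{\min}+x_{j'}}{2}-\delta\le z_i\le\frac{x_{\max}+x_j}{2}+\delta.
\end{equation}
\end{lemma}

\begin{lemma}\label{lm_V}
Let $\lambda=\mu_1\theta_2$. The function $t\mapsto V(x(t))$ is locally Lipschitz on $[t_0,T)$ and satisfies
\begin{equation}\label{eq_dV}
\dot V\le-\lambda V+4\mu_1\delta\qquad\text{a.e.}
\end{equation}
\end{lemma}

\begin{lemma}\label{lm_obs}
We have $T=\infty$. There are constants $K,\varrho>0$, independent of the Byzantine signals, such that
\begin{equation}\label{eq_K}
\|\W_i-\W_j\|\le K\sigma,\qquad \|\bar\W_i-\hat\W_i\|\le K\sigma
\end{equation}
on $[t_0,\infty)$ and $t_{k+1}^i-t_k^i\ge\varrho$, for all $i,j\in\mH$ and all $k$.
\end{lemma}

\subsection{Analysis of Resilient Consensus}

The next statement contains \cite[Theorem~3.1]{fu}, which assumes in addition that $\alpha_2>1$ and $k_i\mu_2>\frac12$.

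\begin{theorem}\label{thm}
Let the EL agents and the Byzantine signals be as in Section~\ref{sec_pre}. Suppose that $\G$ is $(2f+1)$-robust, that the attack is $f$-local, and that each normal agent receives an initial value from every in-neighbor. Then Algorithm~\ref{alg2}, with any gains satisfying \eqref{eq_gains}, solves Problem~\ref{prob} from all initial states. Moreover, the triggering intervals of the normal agents have a positive lower bound independent of the Byzantine signals.
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lm_obs} gives the bound on the triggering intervals and so excludes Zeno behavior. Since $\alpha_3>1$, the bound $\|\dot\W_i\|\le\mu_1K\sigma$ is integrable. Each $\W_i$, $i\in\mH$, therefore converges, and by \eqref{eq_K} the limit $\W^*$ is the same for all $i$. Write \eqref{eq_obs} as $\dot\eta_i=S\eta_i+d_i$, where $\|d_i\|\le\gamma\mu_1K\sigma$. Then $\eta_i=e^{St}\W_i$ and $\dot\eta_i$ are bounded, and $d_i$ is square integrable.

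Fix $i\in\mH$, and put $\xi_i=q_i-\eta_i$ and $\tilde\varphi_i=\hat\varphi_i-\varphi_i$. Along any maximal solution of \eqref{eq_EL} and \eqref{eq_ctrl}, Property~\ref{p3} and the definition of $s_i$ give
\begin{align}
M_i\dot s_i&=-C_is_i-k_is_i+\Omega_i\tilde\varphi_i,\label{eq_s}\\
\dot\xi_i&=-\mu_2\xi_i+s_i-d_i.\label{eq_xi}
\end{align}
Following \cite{slotine}, let $U_i=\frac12s_i^TM_is_i+\frac1{2F_i}\|\tilde\varphi_i\|^2$. By \eqref{eq_ctrl}, \eqref{eq_s}, and Property~\ref{p2},
\[
\dot U_i=-k_i\|s_i\|^2.
\]
Thus $U_i$ and $\tilde\varphi_i$ are bounded, and $s_i$ is square integrable. Solving \eqref{eq_xi} and using the Cauchy--Schwarz inequality, we obtain for $t\ge t'\ge t_0$
\begin{equation}\label{eq_filter}
\|\xi_i(t)\|\le e^{-\mu_2(t-t')}\|\xi_i(t')\|+\frac{\|s_i-d_i\|_{L^2[t',t]}}{\sqrt{2\mu_2}}.
\end{equation}

Taking $t'=t_0$ shows that $\xi_i$, and hence $q_i$, is bounded. By continuity and Property~\ref{p1}, $M_i(q_i)$ is then uniformly positive definite along the solution, so the bound on $U_i$ bounds $s_i$. It follows that $v_i$, $\dot q_i=s_i+v_i$, and $\dot v_i=S\dot\eta_i-\mu_2(\dot q_i-\dot\eta_i)$ are bounded. In particular, the solution exists for all $t\ge t_0$.

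By continuity, $C_i$ and $\Omega_i$ are bounded along the solution, and so is $\dot s_i$ by \eqref{eq_s}. Barbalat's lemma states that a uniformly continuous, integrable function on a half-line tends to zero \cite[Lemma~8.2]{khalil}. Applied to $\|s_i\|^2$, it gives $s_i\to0$. Letting $t\to\infty$ and then $t'\to\infty$ in \eqref{eq_filter} gives $\xi_i\to0$. Therefore
\begin{align*}
q_i-e^{St}\W^*&=\xi_i+e^{St}(\W_i-\W^*)\to0,\\
\dot q_i-Se^{St}\W^*&=s_i-\mu_2\xi_i+Se^{St}(\W_i-\W^*)\to0.
\end{align*}
Since $\W^*$ does not depend on $i$, \eqref{eq_goal} follows.
\end{IEEEproof}

\begin{remark}
No length is specified in \cite{fu} for the waiting time in Step~1 of Algorithm~\ref{alg2}, which is meant to let all normal messages pass. The theorem also holds if that step demands a fixed gap of at least $\varrho_0$, where $0<\varrho_0\le\varrho$. Indeed, the proof of Lemma~\ref{lm_obs} applies up to the first rejected normal message and shows that it comes at least $\varrho$ after its predecessor. Hence no such message exists.
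\end{remark}

\begin{remark}
The proof of \cite[Lemma~3.5]{fu} changes coordinates by a time-dependent Jordan basis, and its transformed equation does not account for the variation of that basis. This issue does not arise here, because \eqref{eq_V} depends neither on time nor on which neighbors are discarded. The rate $\lambda=3^{2-3N}\mu_1$ is chosen for ease of proof and is not claimed to be sharp. A side comment in \cite{fu} on the necessity of $(2f+1)$-robustness is not part of the theorem and is not addressed here.
\end{remark}

\section{An Illustrative Example}

Simulations of the algorithm can be found in \cite{fu}. We give instead a hand computation showing why averages are used in \eqref{eq_V}. Let $n=1$, $S=0$, and $f=0$, and take the $1$-robust ring $1\to2\to3\to4\to1$ with $x(t_0)=(1,1,0,0)$. Until the next triggering instant, $\dot x=\mu_1(-1,0,1,0)$. Agents $2$ and $4$ do not move, so the spread initially stays equal to $1$.

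At $t_0$, the numerator in \eqref{eq_V} equals $1$ if $A\subseteq\{1,2\}$ and $B\subseteq\{3,4\}$, and is at most $2/3$ otherwise. The weights make $A=\{1,2\}$, $B=\{3,4\}$ the unique maximizing pair. These groups contain the moving agents, and the right derivative of $V$ at $t_0$ is $-\mu_1/(1-\theta_4)<0$.

\section{Conclusion}

We have reproved the ET resilient consensus theorem of \cite{fu} for EL systems on $(2f+1)$-robust digraphs under $f$-local attacks, with weaker conditions on the gains. The network analysis reduces to the scalar inequality \eqref{eq_dV}, which yields observer consensus, boundedness, and a minimum triggering interval. It would be useful to know whether weights adapted to a given graph lead to realistic convergence rates.

\section*{Appendix}

\subsection{Proof of Lemma~\ref{lm_rule}}

\begin{IEEEproof}
If $\N_i=\emptyset$, then $z_i=x_i$ and \eqref{eq_all} is clear. Otherwise, note that $|\hat\W_j^l-x_j|\le\delta/2$ for all $j\in\mH$, by \eqref{eq_W}. Hence $z_i$ is within $\delta/2$ of $(a_i^l+b_i^l)/2$. By \eqref{eq_safe}, both $a_i^l$ and $b_i^l$ lie in $[x_{\min}-\delta/2,\,x_{\max}+\delta/2]$. This proves \eqref{eq_all}.

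If $A$ is $(2f+1)$-reachable, some $i\in A$ has at least $f+1$ normal in-neighbors outside $A$. Among them, let $j$ have the largest value of $x$ and $j'$ the smallest. At least $f+1$ entries stored by agent $i$ then lie in $[x_{j'}-\delta/2,\,x_j+\delta/2]$. Thus $a_i^l\le x_j+\delta/2$ and $b_i^l\ge x_{j'}-\delta/2$, which together with the preceding bounds give \eqref{eq_one}.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lm_V}}

\begin{IEEEproof}
As a maximum of finitely many locally Lipschitz functions, $V(x(\cdot))$ is locally Lipschitz. For almost every $t\in(t_0,T)$, it is differentiable and \eqref{eq_x} holds. Fix such a $t$. If $V=0$, then $V$ is at its minimum, so $\dot V=0$ and \eqref{eq_dV} holds.

Suppose that $V>0$. Let $(A,B)$ attain the maximum in \eqref{eq_V} at time $t$, and put $p=|A|+|B|$. The function $(1-\theta_p)V-(x_A-x_B)$ is nonnegative at all times and vanishes at $t$. Hence, at $t$,
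\begin{equation}\label{eq_active}
x_A-x_B=(1-\theta_p)V,\quad \dot x_A-\dot x_B=(1-\theta_p)\dot V.
\end{equation}

The sets $A$ and $B$ are disjoint. Indeed, a common element $j$ would give
\[
x_A\le x_{\max}-\frac{x_{\max}-x_j}{N},\quad x_B\ge x_{\min}+\frac{x_j-x_{\min}}{N}.
\]
Then $x_A-x_B\le(1-1/N)D\le(1-1/N)V$, contradicting \eqref{eq_active} because $\theta_p<1/N$.

By robustness, $A$ or $B$ is $(2f+1)$-reachable. Replacing $(x,z,A,B)$ by $(-x,-z,B,A)$ preserves $V$, \eqref{eq_x}, and the conclusions of Lemma~\ref{lm_rule}, so we may assume that $A$ is. Take $i\in A$ and $j\in\mH\setminus A$ as in \eqref{eq_one}. The pair $(A\cup\{j\},B)$ also competes in \eqref{eq_V}, and $\theta_{p+1}=3\theta_p$, so
\[
x_{A\cup\{j\}}-x_B\le(1-3\theta_p)V.
\]
Subtracting this from the first identity in \eqref{eq_active} yields
\begin{equation}\label{eq_gap}
2\theta_pV\le x_A-x_{A\cup\{j\}}=\frac{x_A-x_j}{|A|+1}\le\frac{x_{\max}-x_j}{|A|}.
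\end{equation}
Now average $z$ over $A$, using \eqref{eq_one} for agent $i$ and \eqref{eq_all} for the others. By \eqref{eq_gap},
\[
z_A\le x_{\max}-\frac{x_{\max}-x_j}{2|A|}+\delta\le x_{\max}-\theta_pV+\delta.
\]
Also $z_B\ge x_{\min}-\delta$. From \eqref{eq_x}, \eqref{eq_active}, and \eqref{eq_DV}, we conclude that
\begin{align*}
(1-\theta_p)\dot V&=\mu_1\big(z_A-z_B-(1-\theta_p)V\big)\\
&\le\mu_1(D-V+2\delta)\\
&\le-\mu_1\theta_2V+2\mu_1\delta.
\end{align*}
Dividing by $1-\theta_p\in(\frac12,1)$ gives \eqref{eq_dV}.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lm_obs}}

\begin{IEEEproof}
Let $h(u)=(1+u/\alpha_2)^{\alpha_3}$. The definition of $\sigma$ gives
\begin{equation}\label{eq_slow}
\sigma(t')\le h(t-t')\,\sigma(t),\qquad t_0\le t'\le t.
\end{equation}
Let $V_0$ be the largest initial value of $V$ over the $n$ coordinates. Integrating \eqref{eq_dV} and using \eqref{eq_slow}, we obtain for $t\in[t_0,T)$
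\begin{align*}
V(x(t))&\le e^{-\lambda(t-t_0)}V_0+8\mu_1\gamma\int_{t_0}^te^{-\lambda(t-t')}\sigma(t')\,dt'\\
&\le K_0\,\sigma(t),
\end{align*}
where
\[
K_0=\frac{V_0}{\sigma(t_0)}\sup_{u\ge0}e^{-\lambda u}h(u)+8\mu_1\gamma\int_0^\infty e^{-\lambda u}h(u)\,du.
\]
This constant is finite because $h$ grows polynomially. By \eqref{eq_DV} and \eqref{eq_all}, $|x_i-x_j|\le V$ and $|z_i-x_i|\le V+\delta$ in every coordinate. Hence \eqref{eq_K} holds on $[t_0,T)$ with $K=\sqrt n\,(K_0+2\gamma)$.

Consider consecutive triggering instants of a normal agent $i$, and put $\Delta=t_{k+1}^i-t_k^i$. The error in \eqref{eq_ET} reaches the threshold at $t_{k+1}^i$. By \eqref{eq_W}, \eqref{eq_K}, and \eqref{eq_slow},
\begin{align*}
\sigma(t_{k+1}^i)&\le\gamma\|\W_i(t_{k+1}^i)-\W_i(t_k^i)\|\le\gamma\mu_1K\Delta\,\sigma(t_k^i)\\
&\le\gamma\mu_1K\Delta\,h(\Delta)\,\sigma(t_{k+1}^i).
\end{align*}
Since $u\,h(u)$ increases from $0$ to $\infty$, we get $\Delta\ge\varrho$, where $\varrho>0$ is defined by $\gamma\mu_1K\varrho\,h(\varrho)=1$. Neither $K$ nor $\varrho$ depends on $T$ or on the Byzantine signals. The triggering instants of the finitely many normal agents therefore cannot accumulate, and $T=\infty$.
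\end{IEEEproof}

\end{document}
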